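# Testing Firm Conduct without Specifying Demand or Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tests of firm conduct evaluate markups computed from estimated demand, so an error in demand can reverse their conclusions. We show that conduct can be tested with no specification of demand or cost. Consider homogeneous-product or symmetric markets whose demand curves, cost curves and true markups are unknown, smooth, and different in every market. Suppose a unit tax and an ad valorem tax vary continuously in two dimensions, independently of these primitives. Then the sum of two regression slopes reveals which of two conduct parameters is closer to the truth in weighted mean squared error, and a common conduct parameter is point identified. Under regularity conditions, our test is asymptotically normal however small the tax variation, and it attains the parametric rate. For asymmetric differentiated products with constant marginal costs, product-specific shifters separate Nash pricing by a single-product firm from collusion under sign conditions. With wide support they identify the distribution of true markups. We also establish two limits. Without ad valorem variation, no positive conduct parameter implies a nontrivial smooth moment equality valid for all demand curves. Among price-setting ownership structures, with costs observed and Slutsky symmetry not imposed, only joint profit maximization implies one.

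## 1 Introduction

Conclusions about collusion, mergers and tax incidence depend on how firms set prices. Because marginal costs are rarely observed, researchers learn about conduct indirectly. They estimate demand, compute the markups implied by each candidate model, and check whether the implied cost shocks are uncorrelated with instruments (Berry and Haile, 2014). Any error in demand or cost is passed on to the test of conduct.

Duarte, Magnolfi, Sølvsten and Sullivan (2024), henceforth DMSS, argue that this is a reason to use the model selection test of Rivers and Vuong (2002) (RV). Tests of absolute fit eventually reject even the true conduct when demand is misspecified. RV instead selects the model whose markups, projected on the instruments, are closest to the projected true markups. This leaves open whether the selected model is the right one, and it need not be. In our Example 1, every market is a Cournot duopoly and the researcher only overlooks that the slope of demand differs across markets. All conditional mean restrictions of her demand model hold, the cartel model fits perfectly, and RV selects the cartel.

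In this paper, we construct a comparison of conduct models that misspecified demand or cost cannot reverse. We consider markets with a homogeneous product or symmetric firms. Each market has its own smooth demand curve, cost curve and markup rule, and is observed once. Sellers keep $ap-t$ per unit sold at price $p$, where the taxes $z=(t,a)$ are independent of the market's primitives and their support has an interior. With $q$ denoting quantity, we study

$$\Gamma_\theta(z)=\frac{\partial}{\partial t}E\big[p\,q^{1/\theta}\mid z\big]+\frac{\partial}{\partial a}E\big[q^{1/\theta}\mid z\big].$$

Our main result is that $\theta\,\Gamma_\theta$ is a positively weighted mean of $\theta-\theta_0$, where $\theta_0$ is the ratio of the true markup to the monopoly markup. A common $\theta_0$ is therefore point identified. When conduct differs across markets and both candidates are wrong, $\Gamma$ at their midpoint shows which candidate has the smaller weighted mean squared error. The error is measured in actual markups, computed with the true demand curve.

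The resulting test sums transformed outcomes around closed loops in the plane of tax rates. It needs no first-step estimate and is linear in the transformed outcomes, so the degeneracy studied by DMSS does not arise. With independent markets, bounded and nondegenerate outcomes, and taxes that fill a disc of radius $r_n$, it has correct asymptotic size however small $r_n$ is. It detects differences in conduct of larger order than $1/(r_n\sqrt n)$. No test improves on this rate, even when the form of demand is known.

We then turn to asymmetric differentiated products with constant marginal costs. Under sign conditions on substitution and pass-through, $\Gamma_1$ computed for one product separates Nash pricing by a single-product firm from collusion. If that product's additive cost shifter has wide support, the joint distribution of its true markup and all observed outcomes is identified on the corresponding range of prices, with no model of demand or conduct. Candidate models can then be ranked there as if markups were observed.

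Two impossibility results mark the limits of the approach. With only a unit cost shifter and demand shifters, no positive conduct parameter implies a nontrivial smooth moment equality that holds for all demand curves. The same is true of Nash pricing by two or more differentiated firms, even if costs are observed, when demand need not be Slutsky symmetric. Our weaker conclusion for asymmetric markets reflects this second limit.

This paper builds on the literature that learns about conduct from taxes. The closest work is Delipalla and O'Donnell (2001), who use the ratio of ad valorem to unit pass-through; see also Adachi and Fabinger (2018, Proposition 3). Their formula holds within a market. It is nonlinear in pass-through rates and the demand elasticity, and fails when these are replaced by averages over heterogeneous markets. Our contribution is a version that aggregates exactly. Ashenfelter and Sullivan (1987) test monopoly with excise taxes by revealed preference, and Carvajal et al. (2013) test Cournot with repeated observations of one market. The identification results of Bresnahan (1982), Lau (1982), Berry and Haile (2014) and Matsumura and Otani (2024) first identify demand, which restricts how unobservables enter it. Dearing et al. (2024) relate instrument relevance to pass-through given a demand system. Hong, Kim and Kim (2025) avoid demand estimation by comparing price regressions, with conditions for correct selection that depend on the demand system.

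The paper also borrows from work on heterogeneity. Our weighted average parallels the one Angrist, Graddy and Imbens (2000) obtain for demand elasticities. The objective in Lemma 1 is related to the Cournot potentials of Bergstrom and Varian (1985) and Monderer and Shapley (1996). Averaging envelope conditions over types is used by Shi, Shum and Song (2018) and Allen and Rehbeck (2019). Our impossibility results have analogs in consumer demand (Hausman and Newey, 2016; Kono, 2025).

Section 2 sets up the environment, and Section 3 gives the main result. Section 4 develops the test. Section 5 treats differentiated products, Section 6 establishes the limits, and Section 7 concludes. Appendix A contains all proofs.

## 2 Testing Environment

The researcher has an iid sample of $n$ markets. In each she observes the consumer price $p$, total quantity $q$, and instruments $z=(t,a)'$. Here $t$ is a unit tax and $1-a$ is an ad valorem tax rate. The unobserved type of a market is $\eta=(P,\omega,\Delta_0)$. It consists of three functions of quantity: inverse demand, marginal cost, and the true markup. Equilibrium satisfies

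$$p=P(q)=\Delta_0(q)+c,\qquad c=\frac{\omega(q)+t}{a}.\tag{1}$$

The instruments need not be taxes. Suppose marginal cost is $\nu\omega(q)+u$, where $\nu$ is an exchange rate and $u$ is an observed per-unit cost. Then (1) holds with $a=1/\nu$ and $t=u/\nu$.

Let $\mu=-qP'(q)$ be the monopoly markup and let $\theta_0=\Delta_0/\mu$ be the true conduct index. It may vary across markets and with the taxes. Candidate model $m$ is a number $\theta_m\ge 0$ and implies the markup $\Delta_m=\theta_m\mu$. The researcher cannot compute $\Delta_m$, because she does not know $P$.

Equation (1) covers perfect competition ($\theta_0=0$), joint profit maximization ($\theta_0=1$), and Cournot competition among $N$ firms ($\theta_0=1/N$). Cournot firms may have different constant marginal costs if all are active, in which case $\omega$ is their mean. It covers symmetric differentiated price competition, where $\theta_0$ is one minus the aggregate diversion ratio (Weyl and Fabinger, 2013). With constant marginal cost, it also covers any rule, collusive or not, under which price is a smooth function of $c$ with positive slope.

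**Assumption 1.** *The instruments $z$ are independent of $\eta$ and take values in an open convex set $\mathcal Z\subset\mathbb R\times(0,\infty)$.*

This is stronger than the orthogonality condition in DMSS, since it applies to demand and conduct as well as cost. It may be imposed conditionally on covariates.

**Assumption 2.** *(i) For every type, $P$, $\omega$ and $\Delta_0$ are continuously differentiable on an open interval, and $P'<0$. For every $z\in\mathcal Z$, the function $a(P-\Delta_0)-\omega$ has a negative derivative and (1) has a solution. (ii) The equilibrium values of $p$ and $\log q$ are twice continuously differentiable in $z$. They and their first two derivatives are bounded, and $\partial_tp$ is bounded away from zero, uniformly over types and $\mathcal Z$.*

Part (i) makes the equilibrium unique and stable. Part (ii) is a regularity condition. Neither restricts the dimension of $\eta$, the dependence among its components, or their functional form. The following example shows that such heterogeneity matters for standard practice.

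*Example 1:* Demand is $\log q=\xi-p/b$, where $b$ equals $\sqrt2-1$ or $\sqrt2+1$ with equal probability, so $E[b]=E[1/b]=\sqrt2$. Marginal cost $\omega$ is constant within a market, and $\xi,\omega,b,z$ are independent. Every market is a Cournot duopoly, so $p=(\omega+t)/a+b/2$.

The researcher specifies log-linear demand with a common slope $\beta$. At $\beta=\sqrt2$, the mean of $\log q+\beta p$ given $z$ is constant, so her demand model satisfies every conditional mean restriction. She computes the markup $\theta_m/\sqrt2$ for model $m$, and the implied cost shock has

$$E\big[a(p-\theta_m/\sqrt2)-t\mid z\big]=E[\omega]+a(1-\theta_m)/\sqrt2 .$$

This is constant only at $\theta_m=1$. The cartel model fits perfectly and the true model is falsified. With $a$ among the instruments, RV selects the cartel in large samples.

## 3 Falsifiability without a Demand Model

For $\theta>0$, define

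$$X^\theta=q^{1/\theta}\begin{pmatrix}-1\\ p\end{pmatrix},\qquad g^\theta(z)=E[X^\theta\mid z],\qquad w_\theta=q^{1/\theta}\,\partial_tp>0 .$$

The quantity $\Gamma_\theta=\partial_tg_2^\theta-\partial_ag_1^\theta$ from the introduction is the curl of $g^\theta$. It is identified on the interior of the support of $z$. Expectations involving $w_\theta$ or $\theta_0$ are over types at a fixed $z$.

For two candidates $0\le\theta_1<\theta_2$ with midpoint $\bar\theta$, we measure lack of fit by

$$Q_m(z)=E\Big[w_{\bar\theta}\Big(\frac{\Delta_0-\Delta_m}{\mu}\Big)^2\Big]=E\big[w_{\bar\theta}(\theta_0-\theta_m)^2\big].$$

This is a weighted version of the criterion one would use if true markups and demand were observed. Our main result shows that $Q_2-Q_1$ is identified without observing either.

**Proposition 1.** *Suppose Assumptions 1 and 2 hold, and let $z$ be in the interior of the support of the instruments.*

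*(i) For every $\theta>0$,*
$$\theta\,\Gamma_\theta(z)=E\big[w_\theta(\theta-\theta_0)\big].$$

*(ii) If $\theta_0\ge0$ is the same in all markets at $z$, then $\Gamma_\theta(z)$ has the sign of $\theta-\theta_0$ for every $\theta>0$. Hence $\theta_0$ is point identified.*

*(iii) Whatever the true conduct,*
$$Q_2(z)-Q_1(z)=(\theta_2^2-\theta_1^2)\,\Gamma_{\bar\theta}(z).$$

The idea is as follows. Within a market, the two taxes move the outcome along the same demand curve, and the ratio of their effects is $-c$. Eliminating $c$ gives

$$p\,\partial_tq+\partial_aq+\theta_0\,q\,\partial_tp=0.\tag{2}$$

This is the relation used by Delipalla and O'Donnell (2001). A cross section does not reveal the means of $p\,\partial_tq$ and $q\,\partial_tp$, because no market is seen at two tax rates. However, multiplying (2) by $q^{1/\theta_0-1}/\theta_0$ turns it into $\partial_t(pq^{1/\theta_0})+\partial_a(q^{1/\theta_0})=0$. Both terms are now derivatives of observed variables, and derivatives commute with averaging over markets.

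Part (ii) needs no separate relevance condition beyond two-dimensional variation in $z$. When conduct is heterogeneous, part (i) shows that any root of $\theta\mapsto\Gamma_\theta(z)$ equals $E[w_\theta\theta_0]/E[w_\theta]$, a local average of true conduct. It averages the *level* of the markup relative to $\mu$. It is thus not the measure of responsiveness to demand shocks criticized by Corts (1999), provided that taxes act as in (1).

In part (iii), the weights depend on $z$ and on the pair of models. RV rankings depend on similar choices (Hall and Pelletier, 2011). Here the weights are always positive. If one candidate is closer to the truth in every market, it is selected at every $z$. Dividing $q$ by a predetermined measure of market size changes the weights but not $\theta_0$.

*Example 1 - continued:* To compare duopoly with the cartel, set $\bar\theta=3/4$. Then $\Gamma_{3/4}=E[q^{4/3}\mid z]/(3a)>0$, so duopoly is selected. Likewise, in any population satisfying our assumptions, perfect competition fits better than monopoly exactly when $\partial_tE[pq^2\mid z]+\partial_aE[q^2\mid z]>0$.

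When there are only a few tax regimes, the equality is replaced by inequalities.

**Lemma 1.** *Suppose Assumptions 1 and 2 hold and $\Delta_0(q)=-\theta qP'(q)$ in every market, for some $\theta>0$. Then for any points $z_1,\dots,z_k$ in the support, with $z_{k+1}=z_1$,*

$$\sum_{l=1}^k g^\theta(z_l)'(z_{l+1}-z_l)\le0 .$$

Each such market behaves as if it maximized $z'X^\theta$ minus a function of quantity, and the lemma is the revealed preference implication. The rest of the paper considers continuous instruments.

## 4 Inference on Conduct

### 4.1 Definition of the Test

By Green's theorem, the integral of $\Gamma_\theta$ over a region equals the integral of $g^\theta$ around its boundary. We estimate the latter by the trapezoid rule.

Using only the instruments, the researcher draws simple polygons whose vertices are sample points $z_i$, with no market used twice. Let $i+$ and $i-$ be the successor and predecessor of vertex $i$ in counterclockwise order. With sums running over all vertices and $X_i=X_i^\theta$, define

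$$h_i=\frac{z_{i+}-z_{i-}}2,\qquad S=\sum_ih_i'X_i,$$

$$\hat\sigma^2=\sum_ih_i'(X_i-X_{i+})(X_i-X_{i-})'h_i,\qquad T=\frac S{\hat\sigma}.$$

We set $T=0$ if $\hat\sigma^2\le0$. Integrating by spacings avoids density estimation, as in Lewbel and Schennach (2007). The variance estimator uses the leave-out idea of Kline, Saggio and Sølvsten (2020).

Let $L(z)$ be the number of polygons that contain $z$, and let $\bar\Gamma_\theta=\int L\,\Gamma_\theta\,dz$. For model selection, the null hypothesis is

$$H_0:\ \int L\,Q_1\,dz=\int L\,Q_2\,dz .$$

The identity in Proposition 1(iii) makes this equivalent to $\bar\Gamma_{\bar\theta}=0$. The researcher computes $T$ at $\bar\theta$, and selects model 1 if $T>1.96$ and model 2 if $T<-1.96$. To assess a single model $\theta>0$, she computes $T$ at $\theta$. Inverting this test gives a confidence set for a common $\theta_0>0$.

### 4.2 Size, Power and Instrument Strength

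Write $\ell_i=\|z_{i+}-z_i\|$ for the edge lengths, $\|h\|^2=\sum_i\|h_i\|^2$, and $\mathcal A=\int L\,dz$ for the total area enclosed. The distribution of the data may change with $n$, provided the bounds in Assumptions 2 and 3 do not.

**Assumption 3.** *(i) $\theta$ stays in a compact subset of $(0,\infty)$, and the eigenvalues of $\operatorname{Var}(X^\theta\mid z)$ are bounded away from zero. (ii) $\max_i\ell_i$, $\ \max_i\ell_i/\|h\|$ and $\sum_i\ell_i^3/\|h\|$ converge to zero in probability.*

Part (ii) says that the polygons have many short edges. It involves only the instruments.

**Proposition 2.** *Suppose Assumptions 1–3 hold.*

*(i) $(S-\bar\Gamma_\theta)/\hat\sigma\xrightarrow{d}N(0,1)$. In particular, $T\xrightarrow{d}N(0,1)$ when $\bar\Gamma_\theta=0$.*

*(ii) If $\theta-\theta_0\ge\delta_n$ for all types and $z$, and $\delta_n\mathcal A/\|h\|\xrightarrow{p}\infty$, then $T\xrightarrow{p}+\infty$. If instead $\theta_0-\theta\ge\delta_n$, then $T\xrightarrow{p}-\infty$.*

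Weak instruments therefore affect power but not size. The ratio $\mathcal A/\|h\|$ measures their strength. It can be computed before any price or quantity is examined, so conditioning on it does not distort inference.

The next result constructs suitable polygons and shows that the resulting rate is the best possible. Suppose $z_i=z_0+r_nv_i$, where $z_0$ and the bounded sequence $r_n>0$ are known. The $v_i$ have a fixed density on the unit disc that is bounded away from zero. Divide the annulus $1/2\le\|v\|\le1$ into $\lceil\sqrt n\rceil$ rings of equal width. In each ring, join the sample points in order of their polar angle.

**Proposition 3.** *Consider this design, with $a$ bounded away from zero.*

*(i) The polygons are simple with probability approaching one, Assumption 3(ii) holds, and $r_n\sqrt n\,\|h\|/\mathcal A=O_p(1)$. Under Assumptions 1, 2 and 3(i), the test is thus consistent in Proposition 2(ii) whenever $\delta_nr_n\sqrt n\to\infty$.*

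*(ii) If $\delta_n>0$ and $\delta_nr_n\sqrt n$ are bounded, no test of $\theta_0=\theta$ against $\theta_0=\theta+\delta_n$ has both error probabilities tending to zero uniformly. This holds even if demand is known to be log-linear with unit slope and marginal cost is known to be constant.*

Leaving demand and cost unspecified has no cost in the rate of detection. It may have a cost in the constant, especially for small $\theta$, where $q^{1/\theta}$ is dispersed.

## 5 Differentiated Products

We now allow $J\ge2$ asymmetric products, with a different demand system $q(p)$ in each market. We write $\partial_j$ for $\partial/\partial p_j$.

### 5.1 Nash Pricing versus Collusion

Suppose marginal costs are constant and the instruments affect the market only through the cost of product $j$, which is $c_j=(\omega_j+t)/a$. Here $1/a$ is an exchange rate or an ad valorem tariff factor. Let $m_k=p_k-c_k$, and let a dot denote the equilibrium derivative with respect to $c_j$. We compute $\Gamma_1$ from the price and quantity of product $j$.

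**Proposition 4.** *Suppose Assumption 1 holds, $(p_j,q_j)$ satisfies Assumption 2(ii), and demand and equilibrium prices are continuously differentiable. Suppose all margins and all cross-price derivatives of demand are positive.*

*(i) If product $j$ is sold by a single-product firm playing Nash in prices, and $\dot p_k\ge0$ for all $k\neq j$, then $\Gamma_1\ge0$.*

*(ii) If prices maximize joint profit, $\partial_jq_k=\partial_kq_j$, and $\dot p_k/m_k<\dot p_j/m_j$ for all $k\ne j$, then $\Gamma_1<0$.*

A Nash firm would gain from committing to a higher price, because rivals would follow. A cartel member would gain from undercutting. The sign of $\Gamma_1$ tells these cases apart. In effect, it compares the firm's margin with the monopoly margin on its residual demand curve (Baker and Bresnahan, 1988).

The proof of Proposition 2(i) uses only Assumptions 1, 2(ii) and 3. Under those assumptions, rejecting when $T<-1.645$ is therefore an asymptotically valid 5% test of Nash pricing for every population covered by part (i).

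### 5.2 Recovering True Markups

With wider variation, no behavioral model is needed. Write one product's marginal cost as $c=\nu\omega+u$. Let $Y$ collect all observed outcomes in the market, including that product's price $p$.

**Proposition 5.** *Suppose that:*

*(a) $\omega\in[0,\bar\omega]$ is constant within a market;*

*(b) $Y=y(c,\eta)$ for an unknown measurable function $y$ and an arbitrary type $\eta$, and $p\ge c$;*

*(c) $(\nu,u)$ is independent of $(\omega,\eta)$ and has a positive density on $I\times(\underline u,\bar p)$, for an open interval $I\subset(0,\infty)$ and finite $\underline u<\bar p$.*

*Then, for almost every $(\nu,u)$ in this rectangle, the joint distribution of $(c,Y)$ on the event $\{p\le\bar p\}$ is identified.*

For any bounded candidate markup $\Delta(Y)$, the proposition identifies

$$E\big[(p-c-\Delta(Y))^2\,1\{p\le\bar p\}\mid\nu,u\big].$$

Candidates can thus be ranked by their actual error, whatever demand estimates went into them.

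The requirement is demanding, since the additive shifter must range up to the highest price of interest. The multiplicative shifter may vary arbitrarily little. The argument is a form of the Radon inversion used in random coefficient models (Beran, Feuerverger and Hall, 1996).

## 6 Limits to Robust Testing

We now ask whether the usual instruments could deliver a result like Proposition 1, and whether asymmetric Nash pricing could. Suppose the instruments have a known smooth density with compact support and are independent of market types.

A *moment equality* is a restriction $E[\mathcal M(z,p,q)]=0$ with $\mathcal M$ smooth. It is *robust* for a class of markets if it holds in every population drawn from that class for which the expectation exists. It is *trivial* on a region if $\mathcal M$ does not depend on $(p,q)$ there, at every $z$ with positive density. A trivial equality cannot distinguish conduct.

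**Proposition 6.**

*(i) Fix $\theta>0$ and $a=1$. Let the instruments be a unit tax $t$, with support in $(0,\infty)$, and demand shifters $x$. Consider the class of markets with conduct $\theta$, constant marginal cost $\omega>0$, and smooth inverse demand $P(q,x)$ such that $P$ and $P+\theta q\,\partial_qP$ are strictly decreasing in $q$. Every robust moment equality is trivial on $\{p>t,\ q>0\}$.*

*(ii) Fix a partition of $J$ products into firms. Let the instruments be the vector $c$ of constant marginal costs, with support in $(0,\infty)^J$. Consider the class of markets with smooth positive demand, negative own-price and positive cross-price derivatives, and a unique, interior Nash equilibrium in prices. There is a robust moment equality that is nontrivial on $\{p\gg c,\ q\gg0\}$ if and only if there is only one firm.*

Part (i) shows that demand rotators, the classical instruments for conduct, yield no robust equality once their effect on demand may differ freely across markets.

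Part (ii) holds even though the researcher observes marginal costs. The exception for a single firm is Hotelling's lemma. Profit maximization is preserved by averaging over markets, whereas Nash behavior leaves no exact restriction of this kind. The class in part (ii) does not impose Slutsky symmetry, and we have not established the result under that additional restriction.

Estimating demand in a first step does not escape the proposition. Suppose a functional of the data distribution vanishes for every population in the class and has a smooth influence function. Differentiating along mixtures of populations shows that the influence function defines a robust moment equality, so it must be trivial. The proposition does not rule out inequalities, such as those in Proposition 4.

## 7 Conclusion

Model selection alone does not protect a test of conduct from misspecified demand. In homogeneous-product and symmetric markets, exogenous variation in one additive and one multiplicative cost shifter does. It identifies a common conduct parameter, ranks misspecified models by a weighted error in their actual markups, and supports inference at the parametric rate.

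For asymmetric price competition, we obtain an inequality test under sign conditions and identification of markups under wide support. An exact test by smooth moment equalities in costs, prices and quantities is unavailable there without further restrictions on demand. We have not studied the finite-sample performance of the test or its extension to dependent markets.

## Appendix A: Proofs

Throughout, $C$ denotes a positive constant that does not depend on $n$. By Assumption 1, $g^\theta(z)$ is the mean of $X^\theta$ over types at a fixed $z$, and we use this to define it on all of $\mathcal Z$. By Assumption 2(ii) and dominated convergence, it has bounded and continuous first and second derivatives, which may be computed inside the expectation.

### Proof of Proposition 1

Fix a type and any $z\in\mathcal Z$, and write (1) as $a(P-\Delta_0)(q)-\omega(q)=t$. Let $d<0$ be the derivative of the left side with respect to $q$. The implicit function theorem gives

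$$\partial_tq=\frac1d,\qquad\partial_aq=-\frac{P-\Delta_0}{d}=-c\,\partial_tq .$$

Also, $(p-c)\,\partial_tq=-\theta_0qP'\,\partial_tq=-\theta_0q\,\partial_tp$. Therefore

$$\partial_t\big(pq^{1/\theta}\big)+\partial_a\big(q^{1/\theta}\big)=q^{1/\theta}\partial_tp+\tfrac1\theta q^{1/\theta-1}(p-c)\,\partial_tq=w_\theta\Big(1-\frac{\theta_0}\theta\Big).$$

The left side is bounded and $w_\theta$ is bounded above and away from zero. Hence $\theta_0$ is bounded and $Q_m$ is finite. Taking expectations proves (i). Part (ii) follows because $E[w_\theta]>0$.

For (iii), note that

$$(\theta_0-\theta_2)^2-(\theta_0-\theta_1)^2=2(\theta_2-\theta_1)(\bar\theta-\theta_0).$$

Multiply by $w_{\bar\theta}$, take expectations, and apply (i). This gives $Q_2-Q_1=2(\theta_2-\theta_1)\bar\theta\,\Gamma_{\bar\theta}=(\theta_2^2-\theta_1^2)\Gamma_{\bar\theta}$. The identities hold on all of $\mathcal Z$, and $\Gamma_\theta$ is identified on the interior of the support. ∎

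### Proof of Lemma 1

Fix a type and let $K$ be an antiderivative of $\omega(q)q^{1/\theta-1}/\theta$. The function $q\mapsto(aP(q)-t)q^{1/\theta}-K(q)$ has derivative

$$\tfrac1\theta q^{1/\theta-1}\big[a(P-\Delta_0)(q)-\omega(q)-t\big].$$

By Assumption 2(i), this is positive below the equilibrium quantity and negative above it. The equilibrium is therefore the global maximizer.

Let $X_l$ and $K_l$ be the equilibrium values of $X^\theta$ and $K$ at $z_l$. Then $z_{l+1}'X_{l+1}-K_{l+1}\ge z_{l+1}'X_l-K_l$. Summing around the cycle cancels the $K_l$ and gives $\sum_lX_l'(z_{l+1}-z_l)\le0$. Taking expectations proves the lemma. ∎

### Proof of Proposition 2

Condition on the instruments. The $X_i$ are then independent and uniformly bounded, with means $g_i=g^\theta(z_i)$. Let $\sigma^2=\sum_ih_i'\operatorname{Var}(X_i\mid z_i)h_i$. By Assumptions 2(ii) and 3(i), $\|h\|^2/C\le\sigma^2\le C\|h\|^2$.

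**Step (1): mean.** Rearranging gives $S=\sum_i\frac12(X_i+X_{i+})'(z_{i+}-z_i)$. Its mean is the trapezoid approximation to the sum of the line integrals of $g^\theta$ around the polygons. Since $g^\theta$ has bounded second derivatives, the error on edge $i$ is at most $C\ell_i^3$. The polygons and their interiors lie in the convex set $\mathcal Z$, so Green's theorem yields

$$|E[S]-\bar\Gamma_\theta|\le C\sum_i\ell_i^3=o_p(\sigma).$$

**Step (2): distribution.** Since $\|h_i\|\le\max_k\ell_k$, the Berry–Esseen theorem bounds the Kolmogorov distance between $(S-E[S])/\sigma$ and $N(0,1)$ by $C\max_i\ell_i/\|h\|$. This is $o_p(1)$.

**Step (3): variance.** The indices $i-$, $i$ and $i+$ are distinct. Hence the $i$th summand of $\hat\sigma^2$ has mean

$$h_i'\operatorname{Var}(X_i\mid z_i)h_i+h_i'(g_i-g_{i+})(g_i-g_{i-})'h_i .$$

It follows that $|E[\hat\sigma^2]-\sigma^2|\le C\|h\|^2\max_i\ell_i^2$.

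Each summand is bounded by $C\|h_i\|^2$ and is independent of all but at most four others. Thus $\operatorname{Var}(\hat\sigma^2)\le C\sum_i\|h_i\|^4\le C\|h\|^2\max_i\ell_i^2$. By Assumption 3(ii) and Chebyshev's inequality, $\hat\sigma^2/\sigma^2\to1$ in probability.

Steps (1)–(3), with bounded convergence to remove the conditioning, prove (i).

For (ii), $w_\theta/\theta\ge1/C$, so the identity in Proposition 1(i) gives $\bar\Gamma_\theta\ge\delta_n\mathcal A/C$. Then $\bar\Gamma_\theta/\hat\sigma\xrightarrow{p}\infty$, and (i) gives the claim. The other sign is symmetric. ∎

### Proof of Proposition 3

*(i)* Let $K=\lceil\sqrt n\rceil$. A sector of angle $x$ within one ring has probability at least $x/(CK)$. In particular, all rings are nonempty with probability approaching one.

For a point $i$ in the annulus, let $\gamma_i$ be the counterclockwise angle to the next point in its ring, with $\gamma_i=2\pi$ if there is none. For $x<2\pi$,

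$$\Pr(\gamma_i>x\mid v_i)\le\big(1-x/(CK)\big)^{n-1}\le\exp\big(-(n-1)x/(CK)\big).$$

Hence $\max_i\gamma_i=O_p(\log n/\sqrt n)$ and $E\sum_i\gamma_i^2\le C$. Since $\ell_i\le r_n(\gamma_i+1/(2K))$,

$$\max_i\ell_i=r_n\,O_p(\log n/\sqrt n),\qquad\|h\|^2\le\sum_i\ell_i^2=r_n^2\,O_p(1).$$

With probability approaching one, all $\gamma_i$ are below $2\pi/3$. Each polygon is then star-shaped about $z_0$, hence simple, and contains the disc of radius $r_n/4$ around $z_0$. On this event, $\mathcal A\ge K\pi r_n^2/16$.

The shoelace formula and the Cauchy–Schwarz inequality give

$$\mathcal A=\tfrac12\sum_i\det(z_i-z_0,\ h_i)\le\tfrac12r_n\sqrt n\,\|h\| .$$

So $\|h\|\ge\pi r_n/8$ on the same event. These bounds and $\sum_i\ell_i^3\le\max_i\ell_i\sum_i\ell_i^2$ imply Assumption 3(ii). They also imply $r_n\sqrt n\,\|h\|/\mathcal A=O_p(1)$.

*(ii)* Write $z_0=(t_0,a_0)'$. Let demand be $\log q=\xi-p$, let conduct be $\theta_0=\theta+\delta$, and let marginal cost be $\omega=\varepsilon-a_0\delta$. Here $\xi$ and $\varepsilon$ are independent of each other and of $z$, with compactly supported densities whose square roots are smooth. Take the support of $\varepsilon$ far enough to the right that $\omega>0$. Assumptions 1, 2 and 3(i) hold on a bounded $\mathcal Z$ with $a$ bounded away from zero.

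The data are a one-to-one function of $z$, $\ \log q+p=\xi$, and

$$a(p-\theta)-t=\varepsilon+\delta(a-a_0).$$

The squared Hellinger distance between the laws of one observation at $\delta=0$ and $\delta=\delta_n$ is thus at most $C\delta_n^2r_n^2=O(1/n)$. The Hellinger affinity between the two sample distributions stays bounded away from zero. So does the sum of the two error probabilities of any test. ∎

### Proof of Proposition 4

Because the instruments act through $c_j$, we have $\partial_t=a^{-1}\partial/\partial c_j$ and $\partial_a=-c_ja^{-1}\partial/\partial c_j$. Hence

$$a\Gamma_1=E[q_j\dot p_j+m_j\dot q_j].$$

The first order condition for $p_j$ is $q_j+m_j\partial_jq_j+\kappa\sum_{k\ne j}m_k\partial_jq_k=0$, with $\kappa=0$ in (i) and $\kappa=1$ in (ii). Substituting it and $\dot q_j=\sum_k\partial_kq_j\,\dot p_k$ gives

$$q_j\dot p_j+m_j\dot q_j=\sum_{k\ne j}\big(m_j\,\partial_kq_j\,\dot p_k-\kappa\,m_k\,\partial_jq_k\,\dot p_j\big).$$

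In (i), each term is nonnegative. In (ii), each term equals $m_jm_k\,\partial_jq_k\,(\dot p_k/m_k-\dot p_j/m_j)$, which is negative. ∎

### Proof of Proposition 5

Let $\psi$ be a bounded measurable function of $Y$ that vanishes when $p>\bar p$. For $k\ge0$, define

$$G_k(\nu,u)=E\big[\omega^k\psi\big(y(\nu\omega+u,\eta)\big)\big].$$

By (c), $G_0$ is identified almost everywhere on the rectangle. By (b), $\psi(y(c,\eta))=0$ when $c>\bar p$. Since $\nu\omega\ge0$, Fubini's theorem gives

$$R_k(\nu,u):=\int_u^{\bar p}G_k(\nu,s)\,ds=E\Big[\omega^k\int_{\nu\omega+u}^\infty\psi(y(c,\eta))\,dc\Big].$$

For $\nu_1<\nu_2$, the substitution $c=\nu\omega+u$ yields

$$R_k(\nu_1,u)-R_k(\nu_2,u)=\int_{\nu_1}^{\nu_2}G_{k+1}(\nu,u)\,d\nu .$$

Types with $\omega=0$ contribute zero to both sides.

If $G_k$ is identified almost everywhere, so is $R_k$, and the last display then identifies $G_{k+1}$ almost everywhere. By induction, all $G_k$ are identified. Now let $\psi$ run through a countable measure-determining class. Because $\omega$ is bounded, these moments determine the joint law of $(\omega,Y)$ on $\{p\le\bar p\}$ for almost every $(\nu,u)$. This determines the law of $(c,Y)$ on the same event. ∎

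### Proof of Proposition 6

Let $F$ be the product of $\mathcal M$ and the density of the instruments. It is smooth and has compact support in $z$. Applying robustness to a population with a single type gives

$$\int F\big(z,p(z),q(z)\big)\,dz=0\quad\text{for every market in the class.}\tag{A.1}$$

Subscripts on $F$ denote partial derivatives. Other notation is local to this proof.

**Part (i).** Fix $(t^*,x^*,p^*,q^*)$ with $0<t^*<p^*$ and $q^*>0$, and fix $b\in(0,(p^*-t^*)/\theta)$. Let

$$P^0(q)=p^*-b\log(q/q^*),\qquad\omega=p^*-t^*-\theta b>0 .$$

Consider any $P$ obtained from $P^0$ by a smooth, compactly supported perturbation that is small in $C^2$. This market is in the class. With primes denoting derivatives in $q$, the function $\tau=P+\theta qP'-\omega$ is a decreasing diffeomorphism from $(0,\infty)$ onto $\mathbb R$, and equilibrium solves $\tau(q)=t$.

Perturb $P$ further by $s\chi(x)\phi(q)$, with $\chi$ and $\phi$ smooth and compactly supported. At $s=0$, the equilibrium quantity has derivative $-\chi(\phi+\theta q\phi')/\tau'$ with respect to $s$. Let $G=F_pP'+F_q$, with $F$ evaluated at $(\tau(q),x,P(q),q)$. Differentiating (A.1) and changing variables from $t$ to $q$ gives

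$$\iint\chi\,\big[-F_p\tau'\phi+G(\phi+\theta q\phi')\big]\,dq\,dx=0 .$$

Since $\chi$ and $\phi$ are arbitrary, integration by parts yields

$$-F_p\tau'+G-\theta(qG)'=0.\tag{A.2}$$

Compare (A.2) at $(q^*,x^*)$ for $P^0$ and for a nearby $P$ with the same value and slope there, but with second derivative larger by $\epsilon$. Then $\tau'$ rises by $\theta q\epsilon$, and $G'$ rises by $\epsilon F_p+\theta q\epsilon(F_{pt}P'+F_{qt})$. Using $qP'=-b$, we obtain

$$2F_p-\theta bF_{pt}+\theta qF_{qt}=0\quad\text{at }(t^*,x^*,p^*,q^*).$$

This holds for an interval of values of $b$, so $F_{pt}=0$ on $\{0<t<p,\ q>0\}$. Since $F$ vanishes for $t$ near zero, $F_p=0$ on that set. The display then gives $F_{qt}=0$, and hence $F_q=0$.

**Part (ii).** Suppose first that there is one firm. Its maximized profit $(p-c)'q$ is convex in $c$, with derivative $-q_1$ with respect to $c_1$ almost everywhere. Let $A\not\equiv0$ be smooth, with compact support inside the set where the density is positive. By integration by parts,

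$$F=q_1A-(p-c)'q\,\frac{\partial A}{\partial c_1}$$

satisfies (A.1), and it is nontrivial.

Now suppose there are at least two firms, and index firms by $f$ and $g$. Fix $(c^*,p^*,q^*)$ with $c^*$ in the support, $m^*=p^*-c^*\gg0$ and $q^*\gg0$. We show in four steps that $F_q$ and $F_p$ vanish there.

**Step (1): a family of markets.** For $p\in[0,\infty)^J$, let

$$q_j^\epsilon(p)=q_j^*\,e^{-(p_j-p_j^*)/m_j^*}\Big(1+\epsilon\sum_{k\ne j}\tanh p_k\Big).$$

Let $\mathcal C\subset(0,\infty)^J$ be a compact box whose interior contains the support of $c$. At $\epsilon=0$, each product's profit depends only on its own price. It tends to zero as that price grows, and it has a unique, nondegenerate maximum at $c_j+m_j^*$.

Take $\epsilon>0$ small, and add to $q^\epsilon$ any smooth, compactly supported perturbation that is sufficiently small in $C^2$. The sign conditions on demand hold. Profits are uniformly close to those at $\epsilon=0$, and close in $C^2$ on compact sets.

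For $c\in\mathcal C$, all best responses therefore lie near $c+m^*$. There, each firm's profit is strictly concave in its own prices, and the first order conditions have a unique solution. So the market is in the class, and $c\mapsto p(c)$ is a diffeomorphism onto its image with Jacobian close to $I$. We call these demand systems *admissible*. Sufficiently small further perturbations of the same kind remain admissible.

**Step (2): first variation.** For admissible demand, let $B_{jk}=\partial_jq_k$ if $j$ and $k$ have the same owner, and let $B_{jk}=0$ otherwise. The first order conditions are $\Phi(p,c)=q+B(p-c)=0$. Equivalently, $c=M(p):=p+B^{-1}q$. Define

$$m=p-M,\qquad N=\frac{\partial M}{\partial p},\qquad D=\det N>0,\qquad H=\frac{\partial\Phi}{\partial p}=BN .$$

With $F$ evaluated at $(M(p),p,q(p))$, also define

$$\gamma_l=F_{p_l}+\sum_iF_{q_i}\partial_lq_i,\qquad\lambda=(H')^{-1}\gamma .$$

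Perturb demand to $q+s\psi$. For $j\in f$, the derivative of $\Phi_j$ at $s=0$ is $\dot\Phi_j=\psi_j+\sum_{k\in f}m_k\partial_j\psi_k$. The derivative of the equilibrium price vector is $-H^{-1}\dot\Phi$. Hence (A.1) gives

$$\int(F_q'\psi-\lambda'\dot\Phi)\,D\,dp=0 .$$

Integrate by parts and use $\partial_jm_k=1\{j=k\}-N_{kj}$. For every firm $f$ and product $k\in f$, on the interior of $p(\mathcal C)$,

$$F_{q_k}-\sum_{j\in f}N_{kj}\lambda_j+\frac{m_k}{D}\sum_{j\in f}\partial_j(D\lambda_j)=0.\tag{A.3}$$

**Step (3): $F_q=0$.** Let $\bar p$ be the equilibrium at $c^*$ under $q^\epsilon$. We evaluate (A.3) at $\bar p$ under perturbations that leave $q(\bar p)$ and $B(\bar p)$ unchanged. The point at which $F$ is evaluated then stays fixed.

*Case 1: every firm has one product.* Take $i\ne j$. Near $\bar p$, multiply $q_i$ by $1+s(p_j-\bar p_j)^2/2$, and cut off this change away from $\bar p$. Since $M_i=p_i+q_i/\partial_iq_i$, the functions $M$, $N$, $D$, $m$ and $\partial_jq_j$ are unchanged near $\bar p$.

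At $\bar p$, $\gamma$ is unchanged and $\partial_j\gamma_l$ changes by $s\,q_iF_{q_i}1\{l=j\}$. Moreover, $\lambda_j=((N')^{-1}\gamma)_j/\partial_jq_j$. So the left side of (A.3) for $k=j$ changes by

$$s\,m_j(N^{-1})_{jj}\,q_iF_{q_i}/\partial_jq_j .$$

Because $N$ is close to $I$, this forces $F_{q_i}=0$.

*Case 2: some firm $f$ has at least two products.* Choose $v\ne0$ orthogonal to the subvector $q_f(\bar p)$. Premultiply the equations (A.3) for firm $f$ by $v'B_{ff}$. Since $B_{ff}m_f=-q_f$ and $B_{ff}N_{ff}=H_{ff}$, we obtain

$$v'B_{ff}F_{q_f}=v'H_{ff}\big((H')^{-1}\gamma\big)_f.\tag{A.4}$$

Hold the first derivatives of demand at $\bar p$ fixed and vary the second derivatives. For $j$ owned by any firm $g$, these enter $H_{jl}$ through $\sum_{k\in g}m_k\partial_j\partial_lq_k$. Thus $H$ ranges over an open subset of the space of matrices with symmetric diagonal blocks, while the other terms in (A.4) stay fixed. The identity (A.4) is rational in $H$, so it holds for every invertible matrix in that space.

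Take $g\ne f$ and $H=I+E$, where the only nonzero block of $E$ is $E_{gf}$. Then (A.4) reads

$$v'B_{ff}F_{q_f}=v'\gamma_f-v'E_{gf}'\gamma_g .$$

As $E_{gf}$ is arbitrary, $\gamma_g=0$ and $v'B_{ff}F_{q_f}=v'\gamma_f$. Written out, these are

$$F_{p_l}+\sum_iF_{q_i}\partial_lq_i=0\quad(l\in g),\qquad\sum_{l\in f}v_l\Big(F_{p_l}+\sum_{i\notin f}F_{q_i}\partial_lq_i\Big)=0 .$$

They hold for every admissible demand with the given $q(\bar p)$ and $B(\bar p)$. The derivatives $\partial_lq_i$ for products with different owners can be varied without changing these. The first equation therefore gives $F_{q_i}=0$ for $i\in f$, and the second gives $F_{q_i}=0$ for $i\notin f$.

In both cases, letting $\epsilon\to0$ gives $F_q(c^*,p^*,q^*)=0$. As the point was arbitrary, $F_q=0$ on $\{p\gg c,\ q\gg0\}$.

**Step (4): $F_p=0$.** Apply (A.3) to $q^\epsilon$ and let $\epsilon\to0$. In the limit,

$$N=I,\qquad D=1,\qquad m=m^*,\qquad\lambda_j=-m_j^*F_{p_j}/q_j^0 ,$$

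and $\lambda$ has compact support in the interior of $\mathcal C+m^*$. For each firm $f$, (A.3) becomes $\lambda_k=m_k^*\zeta$ for $k\in f$, where $\zeta=\sum_{j\in f}\partial_j\lambda_j$. Hence

$$\zeta=\sum_{j\in f}m_j^*\,\partial_j\zeta .$$

Along each line in the direction $m_f^*$, the function $\zeta$ is thus a multiple of an exponential. It has compact support, so it is zero. Therefore $\lambda=0$ and $F_p(c^*,p^*,q^*)=0$.

For each $c$, the set $\{(p,q):p\gg c,\ q\gg0\}$ is convex. So $F$ is constant in $(p,q)$ on it, and the moment equality is trivial. ∎
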